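# A SHORT PROOF OF CONSISTENCY FOR SIEVERS' ESTIMATE OF A NONPARAMETRIC SCALE PARAMETER

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Sievers (1982) estimated $\int f^2$, where $f$ is the density of independent, identically distributed errors, from the weighted proportion of pairs of residuals lying within a distance of order $n^{-1/2}$. Consistency rests on a uniform convergence theorem, which is given a short proof here under the original assumptions. In outline, these are that $f$ is square integrable, that the sum of the squared weights is $O(n^{-2})$, and that the location estimate is equivariant and lies with high probability in sets having uniformly small coordinate differences and a finite bracketing property. The proof encloses the statistic between two counts over nonrandom intervals and uses a single mean and variance calculation. Convergence of the sample quantile that sets the window is not needed.

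## 1. INTRODUCTION

Suppose that $Y_i=\mu_i+e_i$ is observed for $1\le i\le n$. The locations $\mu_i$ are unknown, and the errors $e_i$ are independent with a common density $f$, not necessarily symmetric. Standard errors for Wilcoxon rank estimates in this model depend on $\gamma=\int f^2$.

Given fitted values $\hat\mu_i$, put $\hat Z_i=Y_i-\hat\mu_i$ and
$$\hat H_n(t)=\sum_{i<j}a_{ij}\,\phi(|\hat Z_j-\hat Z_i|,t).$$
Here $\phi(u,v)$ equals $1$, $\tfrac12$ or $0$ according as $u<v$, $u=v$ or $u>v$. The weights $a_{ij}=a_{ijn}$ are nonrandom, nonnegative and sum to one. Sievers (1982) introduced the two estimates
$$\hat\gamma=\frac{\hat H_n(\hat t_\alpha/\sqrt n)}{2\hat t_\alpha/\sqrt n}\tag{1.1}$$
and
$$\gamma^*=\frac{k}{2mW_k}.\tag{1.2}$$
In (1.1), $\hat t_\alpha$ is an $\alpha$-quantile of $\hat H_n$. In (1.2), $W_k$ is the $k$th smallest of the $m=\binom n2$ numbers $|\hat Z_j-\hat Z_i|$.

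Earlier estimates of $\gamma$ include that of Lehmann (1963), obtained from the length of a confidence interval, and the window estimate of Schweder (1975). For the linear model, Sievers' approach was continued by Sievers and McKean (1983) and extended to general scores by Koul, Sievers and McKean (1987). Related treatments are in Aubuchon and Hettmansperger (1989) and Koul (1992).

The present paper reproves Sievers' uniform convergence theorem, and the consistency of (1.1) and (1.2), in their original generality. The main observation is that the inner and outer bounds for a moving window are again intervals. One lemma on arrays of intervals therefore handles both bounds, and no separate estimate of the oscillation of the statistic is required.

The devices used are classical. Enclosure between finitely many upper and lower bounds is the method of Blum (1955) and DeHardt (1971); see van der Vaart (1998, Theorem 19.4). The use of a grid for monotone functions goes back to Pólya. Splitting a sum over pairs into sums of independent terms is an idea of Hoeffding (1963); see also Janson (2004). The contribution here is only the shorter argument, which is written out in full.

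## 2. MAIN RESULTS

The theorems and corollaries below are those of Sievers (1982) and carry the same numbers. The two lemmas are different from his. All proofs for this section are given in the Appendix.

Write $Y=\mu+e$ for the model in vector form. For $\eta\in\mathbb R^n$ and $t\ge0$ define
$$H_n(t,\eta,Y)=\sum_{i<j}a_{ij}\,\phi\big(|(Y_j-Y_i)-(\eta_j-\eta_i)|,\,t\big),$$
$$R_n(t,\eta,Y)=\sqrt n\,H_n(t/\sqrt n,\eta,Y)-2t\gamma .$$
Thus $\hat H_n(t)=H_n(t,\hat\mu,Y)$. The first two assumptions concern a sequence of nonempty measurable sets $M_n\subset\mathbb R^n$.

**ASSUMPTION (A₁)** $\ \rho_n=\sup_{\eta\in M_n}\max_{i<j}|\eta_j-\eta_i|\to0$.

**ASSUMPTION (A₂)** For each $\delta>0$ there is an integer $L$, not depending on $n$, such that for all large $n$ the set $M_n$ has a partition $M_n(1),\dots,M_n(L)$ with
$$\frac1n\sum_{i<j}\big(d^U_{ij}(\ell)-d^L_{ij}(\ell)\big)^2<\delta,\qquad \ell=1,\dots,L.$$
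Here $d^U_{ij}(\ell)$ and $d^L_{ij}(\ell)$ are the supremum and infimum of $\eta_j-\eta_i$ over $\eta\in M_n(\ell)$.

The next two concern the weights and the errors.

**ASSUMPTION (A₃)** There is a constant $B_0>0$ with $n^2\sum_{i<j}a_{ij}^2\le B_0^2$ for all large $n$.

**ASSUMPTION (A₄)** The difference $e_2-e_1$ has a density $g$ which is continuous at $0$, with $0<g(0)<\infty$.

Under (A₄), $g(0)=\gamma$. Indeed, if $\psi$ is the characteristic function of $f$, the integral of $g$ against the $N(0,\sigma^2)$ density is $(2\pi)^{-1}\int|\psi(u)|^2e^{-\sigma^2u^2/2}\,du$. Letting $\sigma\downarrow0$ and applying Plancherel's theorem gives the identity.

For an array $I=(I_{ij})_{i<j}$ of intervals, with lengths $|I_{ij}|$, put
$$N_n(I)=\sqrt n\sum_{i<j}a_{ij}\,\mathbf 1\{e_j-e_i\in I_{ij}\},\qquad 
\lambda_n(I)=\sqrt n\sum_{i<j}a_{ij}\,|I_{ij}| .$$

**LEMMA 2.1** Assume (A₃) and (A₄). For each $n$ let $I=I_n$ be an array of nonrandom, possibly empty, subintervals of $[-r_n,r_n]$, where $r_n\to0$. If $\lambda_n(I)$ is bounded, then
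$$N_n(I)-\gamma\lambda_n(I)\xrightarrow{P}0 .$$

Two applications of this lemma to each cell of the partition give the main theorem. It is stated for $\mu=0$, that is, for $Y=e$.

**THEOREM 2.1** Assume (A₁)–(A₄). Then for every $t_0>0$,
$$\sup_{0\le t\le t_0,\ \eta\in M_n}|R_n(t,\eta,e)|\xrightarrow{P}0 .$$

The proof bounds the supremum by measurable variables, so the statement is also valid in outer probability.

To pass to residuals, two conditions are placed on the estimate $\hat\mu=\hat\mu(Y)$.

**ASSUMPTION (A₅)** $\ \hat\mu(Y-\mu)=\hat\mu(Y)-\mu$ for every $n$.

**ASSUMPTION (A₆)** For each $\varepsilon>0$ there are sets $M_n$ satisfying (A₁) and (A₂) such that $P(\hat\mu(e)\in M_n)>1-\varepsilon$ for all large $n$.

**THEOREM 2.2** Assume (A₃)–(A₆). Then for every $t_0>0$,
$$\sup_{0\le t\le t_0}|R_n(t,\hat\mu,Y)|\xrightarrow{P}0 .$$

An $\alpha$-quantile of $\hat H_n$ means any statistic $\hat t_\alpha\ge0$ such that $\hat H_n(s)\le\alpha$ for $s<\hat t_\alpha$ and $\hat H_n(s)\ge\alpha$ for $s>\hat t_\alpha$. It is enough to know that this statistic stays away from $0$ and $\infty$.

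**LEMMA 2.2** Assume (A₅) and (A₆), and let $0<\alpha<1$. Then
$$\lim_{c\downarrow0}\ \limsup_{n\to\infty}\ P\big(\hat t_\alpha\notin[c,1/c]\big)=0 .$$

**COROLLARY 2.1** Assume (A₃)–(A₆), and let $0<\alpha<1$. Then $\hat\gamma\xrightarrow{P}\gamma$.

**COROLLARY 2.2** Assume (A₄)–(A₆). Let $k=k_n$ satisfy $a_1<\sqrt n\,k/m<a_2$ for positive constants $a_1,a_2$. Then $\gamma^*\xrightarrow{P}\gamma$.

Either estimate may be defined arbitrarily when its denominator is zero. The proofs show that this event has probability tending to zero.

## 3. APPLICATION TO LINEAR MODELS

For completeness, Sievers' verification of (A₅) and (A₆) for the linear model is included. Let
$$\mu=\beta_0\mathbf 1+X\Delta/\sqrt n ,$$
where $X$ is an $n\times p$ matrix with rows $x_i'$ and mean row $\bar x'$, and $p$ is fixed. Let $X_c$ be the matrix with rows $(x_i-\bar x)'$. Absorbing $\beta_0$ into the errors changes neither $\gamma$ nor any difference of residuals. So take $\beta_0=0$ and $\hat\mu=X\hat\Delta/\sqrt n$, where $\hat\Delta=\hat\Delta(Y)$ estimates $\Delta$.

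**ASSUMPTION (B₁)** $\ \max_i\|x_i-\bar x\|/\sqrt n\to0$.

**ASSUMPTION (B₂)** $\ X_c'X_c/n$ converges to a positive definite matrix.

**ASSUMPTION (B₃)** $\ \hat\Delta(Y-X\Delta/\sqrt n)=\hat\Delta(Y)-\Delta$, and $\hat\Delta(e)$ is bounded in probability.

**REMARK 3.1** Assumptions (B₁)–(B₃) imply (A₅) and (A₆).

*Proof:* The first part of (B₃) gives (A₅). Given $\varepsilon>0$, choose a cube $\mathcal D$ that contains $\hat\Delta(e)$ with probability above $1-\varepsilon$ for large $n$, and let $M_n=X\mathcal D/\sqrt n$. Then (B₁) gives (A₁).

Divide $\mathcal D$ into finitely many pieces of diameter at most $s$. For large $n$ the matrix $X$ has rank $p$, so the images of the pieces partition $M_n$. On each image $d^U_{ij}-d^L_{ij}\le s\|x_j-x_i\|/\sqrt n$, and hence
$$\frac1n\sum_{i<j}(d^U_{ij}-d^L_{ij})^2\le\frac{s^2}{n^2}\sum_{i<j}\|x_j-x_i\|^2=s^2\operatorname{tr}(X_c'X_c/n).$$
By (B₂), a small enough $s$ gives (A₂). ∎

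Corollaries 2.1 and 2.2 therefore hold with (B₁)–(B₃) in place of (A₅) and (A₆).

## 4. SIEVERS' PROOF

The only earlier proof known to me that covers general weights and general sets $M_n$ is the original one. It also uses the partition in (A₂) and a grid in $t$. Sievers first proves convergence at a single point $(t,\eta)$ and selects a reference point in each product cell. He then bounds the oscillation within a cell by the count of pairs falling in two boundary strips, computes the mean and variance of that count, and combines the estimates. This takes four lemmas (his 2.1, 5.1, 5.2 and 5.3) and a concluding argument.

The proof in Section 5 has no reference points and no oscillation variable. Its only probabilistic input is Lemma 2.1.

The passage to Corollary 2.1 is also simpler. Sievers uses convergence of $\hat t_\alpha$ to the population quantile, by way of a further law of large numbers. Lemma 2.2 replaces this by Markov's inequality.

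This change also removes a tacit requirement that the population quantile be unique. For example, let $f$ be uniform on $[0,1]\cup[3,4]$, and take equal weights and $\hat\mu=\bar Y\mathbf 1$ with $\mu=0$. Let $S$ be the difference between the numbers of observations in the two intervals. Then
$$\hat H_n(s)=\frac12+\frac{S^2-n}{2n(n-1)},\qquad 1<s<2 .$$
So $\hat t_{1/2}\le1$ when $S^2>n$, and $\hat t_{1/2}\ge2$ when $S^2<n$. Both events have positive limiting probability, so $\hat t_{1/2}$ converges to no constant. Corollary 2.1 nevertheless applies.

## 5. APPENDIX

### Proof of LEMMA 2.1

Since $P(e_j-e_i\in I_{ij})=\int_{I_{ij}}g$ and $g$ is continuous at $0$,
$$|EN_n(I)-\gamma\lambda_n(I)|\le\lambda_n(I)\sup_{|x|\le r_n}|g(x)-\gamma|\to0 .$$

Sort the pairs $i<j$ into $n$ classes by the value of $i+j$ modulo $n$. Distinct pairs in one class have no index in common, so their indicators are independent. The variance of a sum of $n$ variables is at most $n$ times the sum of their variances. Applying this to the $n$ class totals and using (A₃) gives, for large $n$,
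$$\operatorname{var}N_n(I)\le n^2\sum_{i<j}a_{ij}^2\,P(e_j-e_i\in I_{ij})\le B_0^2\,P(|e_2-e_1|\le r_n)\to0 .$$
Chebyshev's inequality finishes the proof. ∎

### Proof of THEOREM 2.1

Because $H_n$ is nondecreasing in $t$, for every positive integer $K$ and every $\eta$,
$$\sup_{0\le t\le t_0}|R_n(t,\eta,e)|\le\max_{0\le q\le K}|R_n(qt_0/K,\eta,e)|+2\gamma t_0/K .$$
It therefore suffices to show that $\sup_{\eta\in M_n}|R_n(t,\eta,e)|\xrightarrow{P}0$ for each fixed $t\ge0$.

Put $h=t/\sqrt n$, fix $\delta>0$, and take the partition in (A₂). Disjointness will not be used, so an empty cell may be replaced by a copy of a nonempty one. For each cell define
$$I^-_{ij}=\{x:\ d^U_{ij}-h<x<d^L_{ij}+h\},\qquad I^+_{ij}=[\,d^L_{ij}-h,\ d^U_{ij}+h\,],$$
where the index $\ell$ is suppressed. For every $\eta$ in the cell, the open window of radius $h$ about $\eta_j-\eta_i$ contains $I^-_{ij}$, and the closed window lies in $I^+_{ij}$. Hence, ties included,
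$$N_n(I^-)\le\sqrt n\,H_n(h,\eta,e)\le N_n(I^+).\tag{5.1}$$

The length of $I^\pm_{ij}$ differs from $2h$ by at most $d^U_{ij}-d^L_{ij}$, even when $I^-_{ij}$ is empty. By the Cauchy–Schwarz inequality, (A₂) and (A₃), for large $n$,
$$|\lambda_n(I^\pm)-2t|\le\Big(n^2\sum_{i<j}a_{ij}^2\Big)^{1/2}\Big(\frac1n\sum_{i<j}(d^U_{ij}-d^L_{ij})^2\Big)^{1/2}\le B_0\sqrt\delta .\tag{5.2}$$
Together, (5.1) and (5.2) give
$$\sup_{\eta\in M_n}|R_n(t,\eta,e)|\le\gamma B_0\sqrt\delta+\max_{\ell,\pm}\big|N_n(I^\pm(\ell))-\gamma\lambda_n(I^\pm(\ell))\big| .$$

All the intervals lie in $[-\rho_n-h,\rho_n+h]$, which shrinks to $0$ by (A₁), and $\lambda_n(I^\pm)$ is bounded by (5.2). So Lemma 2.1 applies to each of the $2L$ terms in the maximum, and the maximum tends to $0$ in probability. Since $\delta$ is arbitrary, the theorem is proved. ∎

### Proof of THEOREM 2.2

By (A₅), $Y-\hat\mu(Y)=e-\hat\mu(e)$, so $R_n(t,\hat\mu,Y)=R_n(t,\hat\mu(e),e)$. Given $\varepsilon>0$, take $M_n$ from (A₆). For large $n$, outside an event of probability less than $\varepsilon$, the supremum in Theorem 2.2 is at most the supremum in Theorem 2.1. Since $\varepsilon$ is arbitrary, the result follows. ∎

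### Proof of LEMMA 2.2

Fix $0<c<1$. By (A₅), (A₆) and the condition (A₁) contained in (A₆), with probability tending to one every $\hat Z_j-\hat Z_i$ is within $c$ of $e_j-e_i$. On that event,
$$\hat t_\alpha<c\ \Longrightarrow\ \alpha\le\hat H_n(c)\le\sum_{i<j}a_{ij}\mathbf 1\{|e_j-e_i|\le2c\},$$
$$\hat t_\alpha>1/c\ \Longrightarrow\ 1-\alpha\le1-\hat H_n(1/c)\le\sum_{i<j}a_{ij}\mathbf 1\{|e_j-e_i|\ge1/c-c\}.$$
Markov's inequality now gives
$$\limsup_{n\to\infty}P\big(\hat t_\alpha\notin[c,1/c]\big)\le\frac{P(|e_2-e_1|\le2c)}{\alpha}+\frac{P(|e_2-e_1|\ge1/c-c)}{1-\alpha}.$$
The right side tends to $0$ as $c\downarrow0$, because $e_2-e_1$ has a density. ∎

The same proof works for quantiles of order $\alpha_n\to\alpha$. Thus it does not matter how the index is rounded when $\hat t_\alpha$ is taken to be an order statistic.

### Proof of COROLLARY 2.1

When $c\le\hat t_\alpha\le1/c$,
$$|\hat\gamma-\gamma|=\frac{|R_n(\hat t_\alpha,\hat\mu,Y)|}{2\hat t_\alpha}\le\frac1{2c}\sup_{0\le t\le1/c}|R_n(t,\hat\mu,Y)| .$$
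Apply Theorem 2.2 for fixed $c$, and then let $c\downarrow0$ using Lemma 2.2. ∎

### Proof of COROLLARY 2.2

Use the weights $a_{ij}=1/m$, which satisfy (A₃) with $B_0=2$. Put $b=\sqrt n\,k/m$ and $T=\sqrt n\,W_k$, so that $\gamma^*=b/(2T)$. For $0<\varepsilon<1$ let $t_\pm=(1\pm\varepsilon)b/(2\gamma)$. Both numbers lie in $[0,a_2/\gamma]$.

If $T<t_-$, then $\hat H_n(t_-/\sqrt n)\ge k/m$, so $R_n(t_-,\hat\mu,Y)\ge\varepsilon b>\varepsilon a_1$. If $T>t_+$, then $\hat H_n(t_+/\sqrt n)\le k/m$, so $R_n(t_+,\hat\mu,Y)\le-\varepsilon b<-\varepsilon a_1$. By Theorem 2.2 both events have probability tending to zero. Outside them,
$$\frac{\gamma}{1+\varepsilon}\le\gamma^*\le\frac{\gamma}{1-\varepsilon}.$$
Since $\varepsilon$ is arbitrary, $\gamma^*\xrightarrow{P}\gamma$. ∎
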